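# Diophantine Rates of Convergence in One-Dimensional Percolation Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider oriented percolation Markov decision processes on $\mathbb Z$ with bounded i.i.d. edge payoffs. We study the bias $n(\mathbb Ev_n-v_\infty)$ of the $n$-stage value, and the least regret of a decision maker who knows all payoffs but not the horizon. Both are determined up to constant factors and an additive $O(\sqrt{\ln n})$. For the actions $\{1,2,3\}$ and Bernoulli$(p)$ payoffs, the answer depends on the arithmetic of the limit value. If $v_\infty(p)$ is rational, which happens for a dense set of $p\in(0,1)$, both quantities have order $\sqrt n$ and the fluctuations of $v_n$ are not Gaussian. Otherwise their growth is governed by the irrationality exponent of $v_\infty(p)$, and it is $(\ln n)^{2+o(1)}$ for almost every $p$. In particular, the exponent in the Garnier–Ziliotto bound on the expected value is optimal. For at least two actions and a payoff density bounded above and below on an interval, the order is $n^{1/3}$.

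## 1 Introduction

In a *percolation game*, a token moves on $\mathbb Z^d$ and collects random payoffs that the players know from the start. Garnier and Ziliotto [4] introduced these games and proved that, for oriented moves and i.i.d. payoffs, the $n$-stage value $v_n$ tends to a constant $v_\infty$, with
$$|\mathbb Ev_n-v_\infty|=O\big(\sqrt{\ln n/n}\big).\tag{1}$$
González García and Vigeral [5] studied the one-player case, called a *percolation Markov decision process* (PMDP). In the oriented case they showed that a single stationary strategy attains $v_\infty$ in the limit. They also solved several Bernoulli examples on $\mathbb Z$, and in some of them one strategy is exactly optimal for all horizons.

How far can these results be improved? The random fluctuations of $v_n$ have order $n^{-1/2}$ already with one action, but this says nothing about (1), whose left side is then zero. Likewise, 0-optimality does not say how much is lost by ignoring the horizon.

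We study both questions for oriented PMDPs on $\mathbb Z$ with edge payoffs. Theorem 2.3 shows that, up to an additive $O(\sqrt{\ln n})$, the bias and the least regret have the same order, and gives a formula for it. Measured in total payoff, the outcome is as follows.

| Actions | Payoffs | Bias and regret |
|---|---|---|
| two | Bernoulli, all but finitely many $p$ | bounded |
| $\{1,2,3\}$ | Bernoulli, almost every $p$ | $(\ln n)^{2+o(1)}$ |
| $\{1,2,3\}$ | Bernoulli, $v_\infty(p)\in\mathbb Q\cap(0,1)$ | order $\sqrt n$ |
| at least two | density bounded above and below on an interval | order $n^{1/3}$ |

Our main example is $\{1,2,3\}$ (Theorem 2.4). Although the environment is i.i.d., the irrationality exponent of $v_\infty(p)$ can be read off the sequence $(\mathbb Ev_n)$. The example also answers negatively the question in [5, Section 7, Point 4]: its value is not a piecewise rational function of $p$ (Corollary 4.3).

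The mechanism is the following. After subtracting $v_\infty$ from every payoff, the best total payoff up to position $x$ behaves like a centered random walk in $x$. A player who knows the horizon can hurry or delay so as to finish at a peak of this walk. Changing pace requires routes with different numbers of steps and almost the same centered payoff. For Bernoulli payoffs, such pairs of routes correspond to rational approximations of $v_\infty$.

The closest earlier work concerns paths with a fixed endpoint. For first-passage percolation on one-dimensional periodic graphs, Ahlberg [1] proved a central limit theorem and showed that the bias is bounded; see also [2]. Our regeneration event is adapted from his, and our results show that both conclusions can fail when the number of steps is fixed instead. The duality between path length and a shift of the weights was developed by Krishnan, Rassoul-Agha and Seppäläinen [7]. The idea that ties between geodesics of different lengths create corners of the time constant appears in Steele and Zhang [9], in [7], and in Foss, Konstantopoulos and Pyatkin [3]. The last two papers obtain corners that are dense in an interval, on $\mathbb Z^d$ with $d\ge2$ and on the complete directed graph respectively. Lemma 4.1 realizes this idea with three actions and a quantitative bound. We know of no earlier result relating such ties to the bias or the regret.

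### Outline of the paper

Section 2 presents the model and the results. Section 3 proves the general bounds and identifies the fluctuations. Section 4 treats Bernoulli payoffs, and Section 5 treats payoffs with a density. Section 6 lists open questions.

### Notation

The positive constants $c,C$ may change from line to line. They depend only on the action set and the payoff law. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$ for large $n$. The *irrationality exponent* of an irrational $x$ is the supremum $\mu\in[2,\infty]$ of the $s$ such that $|x-a/b|<b^{-s}$ for infinitely many fractions $a/b$.

## 2 Model and main results

### 2.1 The model

Let $I$ be a finite set of at least two positive integers with $\gcd I=1$, and let $m=\max I$. Each edge $(z,z+a)$, with $z\in\mathbb Z$ and $a\in I$, carries a payoff $g$. The payoffs are i.i.d., with essential infimum $0$ and essential supremum $1$. Every oriented PMDP on $\mathbb Z$ with at least two actions and non-constant payoffs takes this form after a reflection, a rescaling of space and an affine change of payoffs.

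The token starts at $0$. A strategy $\sigma$ selects an infinite path, its *play*, as a measurable function of all the payoffs. It is *stationary* if each action depends only on the payoffs and the current position. Let $\gamma_n(\sigma)$ be the average payoff of the first $n$ edges of the play, and let $v_n=\max_\sigma\gamma_n(\sigma)$.

**Theorem 2.1** ([4], see [5, Theorem 2.6]). *The sequence $v_n$ converges almost surely to a constant $v_\infty$, and (1) holds.*

We write $v=v_\infty$. Clearly $v\ge\mathbb Eg>0$. Also $v<1$: every play uses an edge starting in each interval $[jm,(j+1)m)$, $j\ge0$, and the largest payoffs available in these intervals are i.i.d. with mean below $1$.

**Definition 2.2.** The *bias*, the *regret* of $\sigma$ and the *least average regret* are
$$\Delta_n=n(\mathbb Ev_n-v),\qquad R_n(\sigma)=n\big(v_n-\gamma_n(\sigma)\big),\qquad \overline R_n=\inf_\sigma\frac1n\sum_{t=1}^n\mathbb ER_t(\sigma).$$

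Thus $\overline R_n$ is the price of not being told a horizon drawn uniformly from $\{1,\dots,n\}$.

### 2.2 Charging for steps

Let $|\pi|$ be the number of edges of a finite path $\pi$. Its *$\lambda$-weight* is
$$w_\lambda(\pi)=\sum_{e\in\pi}g(e)-\lambda|\pi|.$$
Let $W_\lambda(x,y)$ be the largest $\lambda$-weight of a path from $x$ to $y$. A maximizer is a *$\lambda$-geodesic*. For $\lambda\in[0,1]$, every path from $x$ to $y$ satisfies $|w_\lambda(\pi)|\le|\pi|\le y-x$. We write $w=w_v$, so that
$$U_n:=n(v_n-v)=\max\{w(\pi):\pi\text{ starts at }0,\ |\pi|=n\}.$$

Put $\eta_0=\frac13\min(v,1-v)$ and $J=[v-\eta_0,v+\eta_0]$. By Lemma 3.2 below, $W_\lambda(0,x)/x$ has a deterministic limit $\Lambda(\lambda)$ for $\lambda\in J$. The function $\Lambda$ is convex. Define
$$\delta(\eta)=\Lambda(v+\eta)+\Lambda(v-\eta)-2\Lambda(v),\qquad \rho_n=\min_{0<\eta\le\eta_0}\Big(\frac1\eta+n\,\delta(\eta)\Big).$$

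### 2.3 Main results

**Theorem 2.3.** *For every PMDP as in Section 2.1 and all $n\ge2$,*
$$c\rho_n-C\sqrt{\ln n}\le\Delta_n\le C\rho_n,\qquad c\rho_n-C\sqrt{\ln n}\le\overline R_n\le C\rho_n.$$
*Moreover $\rho_n\le C\sqrt n$, and there is a stationary 0-optimal strategy $\sigma^*$ with $|\mathbb ER_n(\sigma^*)-\Delta_n|\le C$. In particular $\Delta_n\ge-C$.*

Hence the logarithm in (1) can be removed for these PMDPs. The next theorem shows that no further general improvement is possible.

**Theorem 2.4.** *Let $I=\{1,2,3\}$, with Bernoulli$(p)$ payoffs and $0<p<1$. Then $\overline R_n\asymp\Delta_n$, and the following hold.*

1. *If $v$ is rational, then $\Delta_n\asymp\sqrt n$, and $\sqrt n(v_n-v)$ has a non-Gaussian limit law.*
2. *If $v$ is irrational, with irrationality exponent $\mu$, then $\sqrt n(v_n-v)$ has a centered Gaussian limit law, and*
$$\limsup_{n\to\infty}\frac{\ln\Delta_n}{\ln\ln n}=\mu,\qquad\liminf_{n\to\infty}\frac{\ln\Delta_n}{\ln\ln n}=1+\frac1{\mu-1}.$$
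*In this case $\Delta_n\asymp(\ln n)^2$ if and only if the continued fraction of $v$ has bounded partial quotients.*
3. *Case 1 occurs for a countable dense set of $p$. Each $\mu\in[2,\infty]$ occurs for a dense set of $p$, and $\mu=2$ for almost every $p$.*

Two actions are not enough for this behavior.

**Proposition 2.5.** *Let $I=\{a,b\}$ with $a<b$ coprime, with Bernoulli$(p)$ payoffs and $0<p<1$. If $(b-a)v\notin\mathbb Z$, then $\Delta_n$ and $\overline R_n$ are bounded. This covers all but $b-a-1$ values of $p$.*

**Theorem 2.6.** *Let $I$ be as in Section 2.1. If the payoffs have a density on $[0,1]$ that is bounded and bounded away from $0$, then $\Delta_n\asymp\overline R_n\asymp n^{1/3}$.*

## 3 Proof of the general bounds

### 3.1 Regeneration

Fix an integer $\kappa\ge m$ such that every integer larger than $\kappa-m$ is a sum of actions. Fix a multiple $L$ of $m$ with $L>2m+2\kappa+2m\kappa/\eta_0$.

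An edge is *high* if $g\ge1-\eta_0$ and *low* if $g\le\eta_0$. For $\lambda\in J$, high edges have $\lambda$-weight at least $\eta_0$, and low edges have $\lambda$-weight at most $-\eta_0$. The *highway* consists of the vertices in $m\mathbb Z$ and the edges $(z,z+m)$ between them.

The *cell* of $x\in m\mathbb Z$ is the set of edges starting in $[x-L,x+L)$. We call $x$ a *gate* if the highway edges of its cell are high and the other edges of its cell are low.

**Lemma 3.1.** *Let $x$ be a gate and $\lambda\in J$. Every $\lambda$-geodesic from $y\le x-L$ to $y'\ge x+L$ visits $x$.*

*Proof.* Let $u,u'$ be the first and last vertices of the geodesic in $[x-L,x]$, so that $u'-u>L-2m$. If the part from $u$ to $u'$ avoids $m\mathbb Z$, it has only low edges and negative weight. But one can join the highway within distance $\kappa$ of $u$ and leave it within distance $\kappa$ of $u'$. This gives weight at least $\eta_0(L-2m-2\kappa)/m-2\kappa>0$, a contradiction.

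So the geodesic meets the highway in $[x-L,x]$, and likewise in $[x,x+L]$. Between these two visits the highway is the unique best path, since it uses every positive edge and no negative one. ∎

Let $\tau_0<\tau_1<\cdots$ be the gates among $2L,4L,\dots$. For $i\ge1$, the *block* $\xi_i$ records the length $\ell_i=\tau_i-\tau_{i-1}$ and the payoffs of the edges starting in $[\tau_{i-1},\tau_i)$. The cells of $2L,4L,\dots$ are disjoint, and being a gate constrains each edge separately. Hence the blocks are i.i.d., and $\tau_0/2L$ and $\ell_i/2L$ are geometric. Set
$$\bar\ell=\mathbb E\ell_1,\qquad X_i(\lambda)=W_\lambda(\tau_{i-1},\tau_i),\qquad S_k(\lambda)=\sum_{i=1}^kX_i(\lambda).$$
We omit the argument when $\lambda=v$.

Let $k(x)$ be the largest $k$ with $\tau_k+L\le x$, or $0$ if there is none. For $\lambda\in J$, $x$ reachable from $0$ and $k=k(x)$, Lemma 3.1 gives
$$|W_\lambda(0,x)-S_k(\lambda)|\le\tau_0+2\ell_{k+1},\tag{2}$$
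$$|W_v(\tau_i,x)-(S_k-S_i)|\le2\ell_{k+1}\quad\text{if }x\ge\tau_i+L.\tag{3}$$

**Lemma 3.2.** *For $\lambda\in J$, almost surely $W_\lambda(0,x)/x\to\Lambda(\lambda)=\mathbb EX_1(\lambda)/\bar\ell$. Moreover $\mathbb EX_1=0$ and $\varsigma^2:=\operatorname{Var}X_1>0$.*

*Proof.* The limit follows from (2) and the law of large numbers.

By Theorem 2.1, $U_t=o(t)$. Thus $W_v(0,x)\le\max_{x/m\le t\le x}U_t=o(x)$, so $\Lambda(v)\le0$. An optimal $t$-step path ends at some $x\in[t,mt]$ with $W_v(0,x)\ge U_t$, so $\Lambda(v)\ge0$.

Finally, $X_1>0$ when $\ell_1=2L$, because the whole highway of the block is then high. So the centered variable $X_1$ is not constant. ∎

Each $X_i(\cdot)$ is convex with slopes in $[-\ell_i,0]$. Therefore, for $0<\eta\le\eta_0$, the variable $D_i=X_i(v+\eta)+X_i(v-\eta)-2X_i$ satisfies
$$0\le D_i\le\eta\ell_i,\qquad\mathbb ED_i=\bar\ell\,\delta(\eta).\tag{4}$$
In particular $\delta(\eta)\le\eta$. Taking $\eta=\eta_0/\sqrt n$ gives $\rho_n\le C\sqrt n$.

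### 3.2 A stationary strategy and the upper bounds

By Lemma 3.1, the set of first actions of $v$-geodesics from $z$ to $\tau_k$ is the same for all $k$ with $\tau_k\ge z+L$. Let $\sigma^*$ choose the smallest of these actions. This strategy is stationary. Its play visits every $\tau_i$ and follows the lexicographically first $v$-geodesic in each block.

Let $N_i\in[1,\ell_i]$ be the number of steps of this play in block $i$, which is a function of $\xi_i$. Put
$$T_k=N_1+\dots+N_k,\qquad K=K(n)=\min\{k\ge1:T_k\ge n\}.$$
Extend $(\xi_i)_{i\ge1}$ to an i.i.d. sequence indexed by $\mathbb Z$, using auxiliary blocks.

**Lemma 3.3.** *For every measurable $f\ge0$, we have $\mathbb Ef\big((\xi_{K+j})_{j\in\mathbb Z}\big)\le\mathbb E\big[\ell_0f\big((\xi_j)_{j\in\mathbb Z}\big)\big]$.*

*Proof.* Split according to $\{K=k\}=\{T_{k-1}<n\le T_k\}$ and shift the indices by $k$. The left side becomes the expectation of $f((\xi_j)_j)$ times
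$$\#\{k\ge1:\ n-N_0\le N_{-1}+\dots+N_{-(k-1)}<n\}.$$
These sums are distinct integers, so the count is at most $N_0\le\ell_0$. ∎

The play of $\sigma^*$ reaches $\tau_K$ after between $n$ and $n+\tau_0+\ell_K$ steps. Hence
$$|n(\gamma_n(\sigma^*)-v)-S_K|\le2\tau_0+\ell_K.\tag{5}$$
Since $K\le n$, the law of large numbers gives $\gamma_n(\sigma^*)\to v$ almost surely, so $\sigma^*$ is 0-optimal. Wald's identity gives $\mathbb ES_K=0$, and Lemma 3.3 gives $\mathbb E\ell_K\le C$. Thus
$$|\mathbb ER_n(\sigma^*)-\Delta_n|\le C.\tag{6}$$

*Proof of the upper bounds in Theorem 2.3.* Fix $0<\eta\le\eta_0$ and write $D_i=D_i^++D_i^-$, where
$$D_i^\pm=X_i(v\pm\eta)-X_i\pm\eta N_i\ge0.$$
Let $\pi$ be an $n$-step path from $0$ to $x$, and let $k=k(x)\le n$. For both signs, (2) gives
$$w(\pi)=w_{v\pm\eta}(\pi)\pm\eta n\le S_k\mp\eta(T_k-n)+\sum_{i=1}^nD_i+\tau_0+2\ell_{k+1}.$$
Choose the better sign. Since every $N_i\ge1$, we have $|T_k-n|\ge|k-K|$. It follows that
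$$U_n\le\tau_0+\sum_{i=1}^nD_i+S_K+Z\big((\xi_{K+j})_j\big),\qquad Z:=\sup_{j\in\mathbb Z}\big(S_j+2\ell_{j+1}-\eta|j|\big).$$
Here $(S_j)$ is the two-sided walk with $S_0=0$, so $Z\ge0$.

We claim that $\mathbb EZ^2\le C/\eta^2$. The variable $X_1$ is centered with exponential tails, so $\mathbb Ee^{sX_1}\le e^{Cs^2}$ for small $|s|$. The maximal inequality for the exponential supermartingales with $s=\pm c\eta$ gives
$$\mathbb P\Big(\sup_j\big(S_j-\eta|j|/2\big)>u\Big)\le2e^{-c\eta u}.$$
Also
$$\mathbb E\sup_j\big(2\ell_{j+1}-\eta|j|/2\big)_+^2\le\sum_j\mathbb E\big(2\ell_1-\eta|j|/2\big)_+^2\le C/\eta.$$
This proves the claim.

By Lemma 3.3, the Cauchy–Schwarz inequality and (4), we obtain $\Delta_n\le C(1/\eta+n\delta(\eta))$. Thus $\Delta_n\le C\rho_n$. Since $\rho_n$ is nondecreasing and at least $1$, (6) gives $\overline R_n\le C\rho_n$. ∎

### 3.3 The lower bounds

We first show how to change the pace of an arbitrary path. Let $C_1=2(2\kappa+m)$.

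**Lemma 3.4.** *Let $\lambda\in J$. Let $P$ be a $\lambda$-geodesic and $Q$ any path, both from $0$ to $y$. For every integer $s$ between $|P|$ and $|Q|$, some path $\pi$ from $0$ to $y$ satisfies*
$$\big||\pi|-s\big|\le C_1,\qquad w_\lambda(\pi)\ge w_\lambda(Q)-C_1.$$

*Proof.* If $y<2\kappa$, take $\pi=Q$. Otherwise, let $P(u)$ and $Q(u)$ be the first vertices of $P$ and $Q$ in $[u,\infty)$. For $\kappa\le u\le y-\kappa$, let $\pi_u$ follow $P$ to $P(u)$, take any path to $Q(u+\kappa)$, and then follow $Q$.

There is also a path from $Q(u-\kappa)$ to $P(u)$. Since $P$ is a geodesic, reaching $P(u)$ along $P$ is at least as good as reaching it along $Q$ and this connection. So $\pi_u$ is at least as heavy as a path that differs from $Q$ only within an interval of length $2\kappa+m$. Hence $w_\lambda(\pi_u)\ge w_\lambda(Q)-C_1$.

Consecutive paths in the list $Q,\pi_\kappa,\dots,\pi_{y-\kappa},P$ also differ only within an interval of length $2\kappa+m$. Their numbers of steps differ by at most $C_1$, so one of them has the required number. ∎

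Given $0<\eta\le\eta_0$ and an integer $M\ge1$, call $y$ *flexible* if, for some $h\in\{\eta,-\eta\}$, there are a $v$-geodesic $P$ and a $(v+h)$-geodesic $P'$ from $0$ to $y$ with $\big||P|-|P'|\big|\ge2M$.

**Lemma 3.5.** *Let $y$ be flexible and let $Q$ be a path from $0$ to $y$. One of the intervals $[|Q|-M,|Q|]$ and $[|Q|,|Q|+M]$ has the following property: for each integer $s$ in it, some path $\pi$ from $0$ to $y$ satisfies*
$$\big||\pi|-s\big|\le C_1,\qquad w(\pi)\ge w(Q)-2\eta M-2C_1.$$

*Proof.* Lemma 3.4 with $\lambda=v$ handles every $s$ between $|Q|$ and $|P|$.

Now let $s$ lie between $|P|$ and $|P'|$, within $2M$ of $|P|$. Apply Lemma 3.4 with $\lambda=v+h$, the geodesic $P'$ and the path $P$. We obtain $\pi$ with $w_{v+h}(\pi)\ge w_{v+h}(P)-C_1$, so
$$w(\pi)\ge w(P)-C_1-\eta(2M+C_1)\ge w(Q)-2\eta M-2C_1.$$
The integers handled form an interval of length at least $2M$ that contains $|Q|$. ∎

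Next we describe places where it is bad to be at the final stage. Let $C_2=\lceil4m\bar\ell\rceil$, let $r\ge L$ be an integer, and take $M=C_2r$. Put $V_i=[\tau_i+r,\tau_i+2mr]$ and $j=i+2mr$. Let $E_i$ be the event that
$$W_v(\tau_i,x)\le-\sqrt r\ \text{ for all }x\in V_i,\qquad S_j\ge S_i,\qquad T_j-T_i\le M.$$
This event is a fixed function of $(\xi_{i+1},\xi_{i+2},\dots)$.

**Lemma 3.6.** *There is $q>0$ such that $\mathbb P(E_i)\ge q$ for all large $r$. If $E_i$ holds and $\tau_i$ is flexible, then every $t$-step path $\pi$ from $0$ that ends in $V_i$ satisfies*
$$U_t-w(\pi)\ge\sqrt r-2\eta M-5C_1.$$

*Proof.* The third condition in $E_i$ has probability tending to $1$. Uniformly in $x\in V_i$, the law of large numbers gives $k(x)-i=(x-\tau_i)/\bar\ell+o(r)$, and the error in (3) is $o(\sqrt r)$. By Donsker's theorem, for a standard Brownian motion $B$,
$$\liminf_{r\to\infty}\mathbb P(E_i)\ge\mathbb P\big(\varsigma B_s<-1\text{ for all }s\in[1/\bar\ell,2m/\bar\ell],\ B_{2m}>0\big).$$
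The right side is positive because $\bar\ell>1$.

For the second claim, reroute $\pi$ through $\tau_i$ between its first vertex in $[\tau_i-\kappa,\infty)$ and its first vertex in $[\tau_i+\kappa,\infty)$. This changes its weight and its number of steps by at most $C_1$. Write the new path as $Q$ followed by $Q'$, where $Q$ ends at $\tau_i$. Then
$$w(Q)\ge w(\pi)+\sqrt r-C_1,\qquad|Q'|\le2mr\le T_j-T_i\le M.$$

Apply Lemma 3.5 to $Q$.

- If the upper interval is available, take $s=|Q|+|Q'|$ and stop at $\tau_i$.
- If the lower interval is available, take $s=|Q|+|Q'|-(T_j-T_i)$. Then follow $\sigma^*$ from $\tau_i$ to $\tau_j$, which adds weight $S_j-S_i\ge0$.

In both cases the number of steps is within $2C_1$ of $t$, and the weight is at least $w(Q)-2\eta M-2C_1$. Truncating or extending to exactly $t$ steps costs at most $2C_1$. ∎

*Proof of the lower bounds in Theorem 2.3.* We know that $\overline R_n\ge0$ and, by (6), that $\Delta_n\ge-C$. So we may assume $\rho_n\ge C_4\sqrt{\ln n}$, where $C_4$ is a large constant chosen last. Since $\rho_n\le C\sqrt n$, both $n$ and $\rho_n$ are then large.

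*Step 1: parameters.* Set
$$\eta=2/\rho_n\le\eta_0,\qquad r=\lfloor\beta^2\rho_n^2\rfloor,\qquad k_0=\lfloor n/(8\bar\ell)\rfloor.$$
Choose the constant $\beta>0$ so small that
$$2M\le\rho_n^2/400,\qquad2\eta M\le\sqrt r/4,\qquad4r\le n.$$
For $C_4$ large, Lemma 3.6 applies and its lower bound is at least $\sqrt r/2$.

*Step 2: late gates are flexible.* The definition of $\rho_n$ gives $n\delta(\eta)\ge\rho_n-1/\eta=1/\eta$. Choose a sign with $\mathbb ED_1^\pm\ge\mathbb ED_1/2$, and let $h=\pm\eta$ accordingly.

For a $v$-geodesic $P$ and a $(v+h)$-geodesic $P'$ with the same endpoints,
$$0\le w_{v+h}(P')-w_{v+h}(P)\le h\big(|P|-|P'|\big).\tag{7}$$
Let $A_i\le\ell_i$ be the absolute difference between the numbers of steps of the lexicographically first such geodesics in block $i$. By (7), $A_i\ge D_i^\pm/\eta$. So (4) gives
$$\mathbb EA_i\ge\frac{\bar\ell\,\delta(\eta)}{2\eta}\ge\frac{\bar\ell\rho_n^2}{8n}.$$

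Choose $C_3$ with $n\,\mathbb E[\ell_1;\ell_1>C_3\ln n]\le1$ for all $n\ge2$, and let
$$Y=\sum_{i=1}^{k_0}A_i\mathbf 1\{\ell_i\le C_3\ln n\}.$$
Then $\mathbb EY\ge\rho_n^2/128-1\ge\rho_n^2/200$ and $\operatorname{Var}Y\le C_3\ln n\cdot\mathbb EY$. Chebyshev's inequality yields
$$\mathbb P(Y<2M)\le800C_3/C_4^2.$$

By (7), the differences in numbers of steps have the same sign in all blocks and on $[0,\tau_0]$. By Lemma 3.1, concatenations of these geodesics are geodesics. Thus, on $\{Y\ge2M\}$, every $\tau_i$ with $i\ge k_0$ is flexible. For $C_4$ large, the event
$$G=\{Y\ge2M,\ \tau_{2k_0}<n/2\}$$
has probability at least $1-q/4$.

*Step 3: the regret.* Fix any strategy $\sigma$. For $k_0\le i<2k_0$, its play visits $[\tau_i+r,\tau_i+r+m)\subset V_i$. These visits occur after distinct numbers of steps $t_i$, and $t_i\le n$ on $G$. On $G\cap E_i$, Lemma 3.6 gives $R_{t_i}(\sigma)\ge\sqrt r/2$. Regrets are nonnegative, so
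$$\frac1n\sum_{t=1}^n\mathbb ER_t(\sigma)\ge\frac{k_0}n\cdot\frac{3q}4\cdot\frac{\sqrt r}2\ge c\rho_n.$$

*Step 4: the bias.* The index $\iota=K(n-2r)$ is a stopping time for the blocks, so $\mathbb P(E_\iota)\ge q$. On $G$ we have $T_{k_0}<n/2\le n-2r$, so $\iota>k_0$ and $\tau_\iota$ is flexible. By Lemma 3.3 and Markov's inequality,
$$\mathbb P(\tau_0+\ell_\iota>r)\le C/r\le q/4.$$
When $\tau_0+\ell_\iota\le r$, the play of $\sigma^*$ reaches $\tau_\iota$ after between $n-2r$ and $n-r$ steps. It is therefore in $V_\iota$ after $n$ steps.

Hence $R_n(\sigma^*)\ge\sqrt r/2$ with probability at least $q/2$. By (6), $\Delta_n\ge c\rho_n-C$. ∎

### 3.4 Fluctuations

Let $N^{\min}$ and $N^{\max}$ be the least and greatest numbers of steps of a $v$-geodesic across block $1$. Put $s_-=1/\mathbb EN^{\max}$ and $s_+=1/\mathbb EN^{\min}$.

**Proposition 3.7.** *For every PMDP as in Section 2.1, $\sqrt n(v_n-v)$ converges in law to $\varsigma\max_{s_-\le s\le s_+}B_s$. This law is Gaussian if and only if $s_-=s_+$.*

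*Proof.* By dominated convergence, $f(\lambda)=\mathbb EX_1(\lambda)$ has right derivative $-1/s_+$ and left derivative $-1/s_-$ at $v$. Also $f(v)=0$.

Let an optimal $n$-step path end at $x$, and let $k=k(x)\le n$. For each fixed $h$ with $|h|\le\eta_0$, (2) and the law of large numbers give, almost surely,
$$U_n\le kf(v+h)+hn+o(n).$$
Since $U_n=o(n)$, taking small $h$ of either sign shows that all limit points of $k/n$ lie in $[s_-,s_+]$. So for every $\varepsilon>0$, (2) gives
$$U_n\le\max\{S_k:s_--\varepsilon\le k/n\le s_++\varepsilon\}+o(\sqrt n).$$

Suppose $s_-<s_+$. For large $n$ and $s_-+\varepsilon\le k/n\le s_+-\varepsilon$, there are $v$-geodesics from $0$ to $\tau_k$ with fewer than $n$ steps and with more than $n$ steps. Lemma 3.4, followed by truncation or extension, gives $U_n\ge S_k-\tau_0-2C_1$ for all these $k$.

If $s_-=s_+$, then $K/n\to s_+$, and (5) gives $U_n\ge S_K-o(\sqrt n)$.

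In both cases, apply Donsker's theorem and let $\varepsilon\to0$. The limit has the law of $\varsigma(\sqrt{s_-}\,Z_1+\sqrt{s_+-s_-}\,|Z_2|)$, with $Z_1,Z_2$ independent standard Gaussians. Its third central moment is positive when $s_-<s_+$. ∎

## 4 The case of Bernoulli payoffs

Write $v(p)$ for the limit value. It is continuous on $[0,1]$ by [5, Proposition 4.4], with $v(0)=0$ and $v(1)=1$. For $p<p'$, fix an optimal path at parameter $p$, and then turn each $0$ into a $1$ independently with probability $(p'-p)/(1-p)$. This shows that
$$v(p')-v(p)\ge(p'-p)\big(1-v(p)\big).\tag{8}$$
So $v(\cdot)$ is an increasing homeomorphism of $[0,1]$, and its inverse is locally Lipschitz on $[0,1)$.

### 4.1 A tie at every rational charge

**Lemma 4.1.** *Let $I=\{1,2,3\}$, $0<p<1$ and $\lambda=a/b\in(0,1)$. With probability at least $e^{-Cb}$, block $1$ is crossed by two $\lambda$-geodesics whose numbers of steps differ by $b$. The constant $C$ does not depend on $a$ or $b$.*

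*Proof.* Let $\theta_j=j\lambda-\lfloor j\lambda\rfloor\in[0,1)$. Define a potential on $\mathbb Z$ by
$$\Phi(3j)=j(1-\lambda),\quad\Phi(3j+1)=(j+1)(1-\lambda)-\theta_j,\quad\Phi(3j+2)=(j+1)(1-\lambda)-\theta_{j+1}.$$
For an edge $(x,y)$, put $\psi(x,y)=\Phi(y)-\Phi(x)+\lambda$. Its values are:

| $x$ | action $1$ | action $2$ | action $3$ |
|---|---|---|---|
| $3j$ | $1-\theta_j$ | $1-\theta_{j+1}$ | $1$ |
| $3j+1$ | $\lfloor(j+1)\lambda\rfloor-\lfloor j\lambda\rfloor$ | $\lambda+\theta_j$ | $1+\theta_j-\theta_{j+1}$ |
| $3j+2$ | $\lambda+\theta_{j+1}$ | $1$ | $1+\theta_{j+1}-\theta_{j+2}$ |

All entries are nonnegative. Consider the *detour*
$$0,\ 1,\ 2,\ 4,\ \dots,\ 3b-2,\ 3b,$$
whose interior vertices are the non-multiples of $3$ in $[1,3b-2]$. It has $2b$ steps, while the highway from $0$ to $3b$ has $b$. Since $\theta_0=0$ and $\theta_{b-1}=1-\lambda$, the table shows that $\psi\in\{0,1\}$ on the detour and on the highway.

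Set $g=\psi$ on these edges and $g=0$ elsewhere. Then $g\le\psi$ everywhere, so every path from $x$ to $y$ has $\lambda$-weight at most $\Phi(y)-\Phi(x)$. Equality holds for the highway, with or without the detour. Both are therefore $\lambda$-geodesics.

Let $k=\lceil3b/(2L)\rceil$. In this configuration, $-L$ and $2Lk+L$ are gates. For $0\le j<b$, an edge of length $2$ and payoff $1$ starts in $[3j,3j+3)$. So none of the $k$ intermediate cells is the cell of a gate.

Up to translation, the configuration between the two gates is thus a possible block, of length at most $3b+4L$. Its probability is at least $\min(p,1-p)^{3(3b+4L)}$. ∎

### 4.2 The rate for three actions

For $y\ge1$, let $d(y)=\min\{|v-a/b|:a\in\mathbb Z,\ 1\le b\le y\}$. We use the convention $1/0=\infty$.

**Lemma 4.2.** *For $I=\{1,2,3\}$, $0<p<1$ and all $n,y\ge1$,*
$$\min\Big\{\frac1{2d(y)},\ \sqrt n\,e^{-Cy}\Big\}\le\rho_n\le C+\frac1{d(y)}+Cne^{-cy}.$$

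*Proof.* On the event of Lemma 4.1, the slope of $X_1(\cdot)$ jumps by at least $1$ at $a/b$. Hence $D_1\ge(\eta-|v-a/b|)_+$ on that event. Fractions outside $(0,1)$ are farther than $\eta_0$ from $v$, so (4) gives
$$\delta(\eta)\ge e^{-Cy}\big(\eta-d(y)\big)_+\qquad(0<\eta\le\eta_0).$$
If $\eta\le2d(y)$, then $1/\eta\ge1/(2d(y))$. Otherwise
$$\frac1\eta+n\delta(\eta)\ge\frac1\eta+\frac{ne^{-Cy}\eta}2\ge\sqrt n\,e^{-Cy/2}.$$
This proves the lower bound.

For the upper bound, assume $d(y)>0$ and take $\eta=\min(\eta_0,d(y))$. The function $X_1(\cdot)$ is a maximum of affine functions with integer coefficients and slopes in $[-\ell_1,0]$. Its corners are therefore fractions with denominator at most $\ell_1$. So $D_1=0$ when $\ell_1\le y$, and (4) gives $\delta(\eta)\le\mathbb E[\ell_1;\ell_1>y]\le Ce^{-cy}$. ∎

*Proof of Theorem 2.4.* Suppose $v=a/b$. Lemma 4.2 with $y=b$ gives $\rho_n\asymp\sqrt n$, and Lemma 4.1 gives $s_-<s_+$. Theorem 2.3 and Proposition 3.7 settle this case.

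Suppose $v$ is irrational. Paths of equal $v$-weight then have equal numbers of steps, so $s_-=s_+$ and the limit law is centered Gaussian. For large $n$, Lemma 4.2 gives
$$\min\Big\{\frac1{2d(c\ln n)},\ n^{1/4}\Big\}\le\rho_n\le C+\frac1{d(C\ln n)}.\tag{9}$$

Let $a_k/b_k$ be the convergents of $v$. We use three classical facts on continued fractions:

- $\dfrac1{2b_kb_{k+1}}<\Big|v-\dfrac{a_k}{b_k}\Big|<\dfrac1{b_kb_{k+1}}$;
- $|bv-a|\ge|b_kv-a_k|$ for all integers $a$ and $1\le b<b_{k+1}$;
- $\mu=1+\limsup_k\ln b_{k+1}/\ln b_k$.

The first two give
$$b_kb_{k+1}\le1/d(y)\le2yb_{k+1}\qquad(b_k\le y<b_{k+1}).\tag{10}$$
In particular $1/d(y)\ge y$, so $\rho_n\ge c\ln n$. The additive error in Theorem 2.3 is then negligible, and $\Delta_n\asymp\overline R_n\asymp\rho_n$.

Put $\chi(y)=\ln(1/d(y))/\ln y$. By (10),
$$\limsup_{y\to\infty}\chi(y)=\mu,\qquad\liminf_{y\to\infty}\chi(y)\ge1+\frac1{\mu-1}.$$
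To see that the second relation is an equality, take $y=b_{k+1}/2$. Any fraction $a/b\ne a_k/b_k$ with $b\le y$ satisfies
$$\Big|v-\frac ab\Big|\ge\frac1{bb_k}-\frac1{b_kb_{k+1}}\ge\frac1{b_kb_{k+1}}.$$
Hence $1/d(y)\le2b_kb_{k+1}$, so $\chi(y)\le1+\ln b_k/\ln b_{k+1}+o(1)$.

Both $\lfloor c\ln n\rfloor$ and $\lfloor C\ln n\rfloor$ take every large integer value. So (9) yields the two limits in part 2.

By (9), $\rho_n\asymp(\ln n)^2$ if and only if $1/d(y)\asymp y^2$. By (10), this holds if and only if $b_{k+1}/b_k$ is bounded, that is, if and only if the partial quotients are bounded.

Finally, each exponent $\mu\in[2,\infty]$ is taken on a dense set of reals, and almost every real has exponent $2$. Part 3 follows because $v(\cdot)$ is a homeomorphism whose inverse preserves null sets, by (8). ∎

**Corollary 4.3.** *For $I=\{1,2,3\}$, the function $v(\cdot)$ is not differentiable at any $p_0\in(0,1)$ with $v(p_0)\in\mathbb Q$. So it is not a rational function on any interval.*

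*Proof.* Keep the $J$ and $L$ associated with $p_0$, and let $f(p,\lambda)=\mathbb E_pX_1(\lambda)$. For $p$ near $p_0$ we have $v(p)\in J$, and the proof of Lemma 3.2 gives $f(p,v(p))=0$.

A block of length $\ell$ has probability $p^i(1-p)^{3\ell-i}$ for some $i$, and $\ell_1$ has locally uniform exponential tails. So the series defining $f$ can be differentiated termwise in $p$, and $\partial_pf$ is jointly continuous. With $\alpha=\partial_pf(p_0,v(p_0))$, we get
$$0=(p-p_0)(\alpha+o(1))+f(p_0,v(p)).$$
The right and left derivatives of $v(\cdot)$ at $p_0$ are therefore $\alpha s_+$ and $\alpha s_-$. By (8), $\alpha>0$, and by Lemma 4.1, $s_-<s_+$. ∎

### 4.3 Two actions

*Proof of Proposition 2.5.* Suppose $X_1(\cdot)$ has a corner at $\lambda$. Then two $\lambda$-geodesics have different numbers of steps. Cutting them at their common vertices, we find paths $P,Q$ with the same endpoints, no common interior vertex, equal $\lambda$-weights and $|P|<|Q|$.

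Lift both to up-right paths from the origin of $\mathbb Z^2$, by counting the uses of $a$ and of $b$. With $\mathbf u=(b,-a)$, the lifts end at $\mathbf z$ and $\mathbf z+k\mathbf u$ for some $k\ge1$, and $|Q|-|P|=k(b-a)$.

Parametrize the polygonal lines $P+\mathbf u$ and $Q$ by the coordinate $(i,j)\mapsto ai+bj$. Their difference is a continuous multiple of $\mathbf u$, going from $\mathbf u$ to $(1-k)\mathbf u$. If $k\ge2$, the lines meet, and so they share a lattice point other than their endpoints. This point projects to a common interior vertex of $P$ and $Q$, a contradiction.

Hence $k=1$, and equality of the weights gives $(b-a)\lambda\in\mathbb Z$. If $(b-a)v\notin\mathbb Z$, then $\delta(\eta)=0$ for small $\eta$. So $\rho_n$ is bounded, and Theorem 2.3 applies. The count of exceptional $p$ follows because $v(\cdot)$ is a homeomorphism. ∎

## 5 Payoffs with a density

*Proof of Theorem 2.6.* It suffices to show that $c\eta^2\le\delta(\eta)\le C\eta^2$. Then $\rho_n\asymp n^{1/3}$, and Theorem 2.3 applies.

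*Upper bound.* We use the argument of the isolation lemma [8]. Condition on $\ell_1=\ell$. Given also the other payoffs, each $g(e)$ has its original law, possibly conditioned on being high, low, not high or not low. Its conditional density is therefore at most $C$.

If $D_1>0$, a given $v$-geodesic $P$ of the block is beaten at $v+\eta$ or at $v-\eta$ by another path $P'$. Then $w(P')\ge X_1-\eta\ell$. Take an edge $e$ of $P$ that is not in $P'$. The best $v$-weight through $e$, minus the best $v$-weight avoiding $e$, lies in $[0,\eta\ell]$.

For a fixed edge $e$, this difference is $g(e)$ plus a function of the other payoffs. A union bound over the edges gives $\mathbb P(D_1>0\mid\ell_1=\ell)\le C\eta\ell^2$. By (4), $\delta(\eta)\le C\eta^2\,\mathbb E\ell_1^3$.

*Lower bound.* Take $a\in I\setminus\{m\}$. Let $P$ and $Q$ go from $0$ to $\operatorname{lcm}(a,m)\le2L$, using only $m$ and only $a$ respectively. They have no common interior vertex, and $|P|<|Q|\le m$.

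Put $\varepsilon=\eta_0/(7m)$. Consider blocks which, translated to $[-L,3L)$, have the following pattern:

- the edges of $P$ and $Q$ have payoffs in $[v-\varepsilon,v+\varepsilon]$;
- the remaining highway edges are high;
- all other edges are low.

This pattern has positive probability. Let $H(\lambda)$ be the total $\lambda$-weight of its high edges, and let $|\lambda-v|\le\varepsilon$. Exactly two crossing paths avoid the low edges, one through $P$ and one through $Q$. Both have weight at least $H(\lambda)-2m\varepsilon$. Any other crossing path has weight at most $H(\lambda)+4m\varepsilon-\eta_0$, which is smaller. Therefore
$$X_1(\lambda)=H(\lambda)+\max\{w_\lambda(P),w_\lambda(Q)\}.$$

The two affine functions in the maximum cross within $|w(P)-w(Q)|$ of $v$. Given the pattern, $w(P)-w(Q)$ is a sum of independent variables with densities bounded below on $[-\varepsilon,\varepsilon]$. So for $\eta\le\varepsilon$, it lies in $[-\eta/2,\eta/2]$ with probability at least $c\eta$, and then $D_1\ge\eta/2$.

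Thus $\delta(\eta)\ge c\eta^2$ for $\eta\le\varepsilon$. Since $\delta$ is nondecreasing, the bound extends to all $\eta\le\eta_0$. ∎

## 6 Perspectives

1. Theorem 2.4 reduces the rate at a given $p$ to the arithmetic of $v(p)$, which we do not determine. For $I=\{1,2,3\}$, is $v(1/2)$ irrational? Equivalently, does $v_n$ satisfy a central limit theorem at $p=1/2$?
2. Which other action sets admit ties at every rational charge, as in Lemma 4.1? The rest of the proof of Theorem 2.4 does not use the choice $I=\{1,2,3\}$.
3. In Theorem 2.6, the exponent $1/3$ comes from balancing a random walk against a quadratic cost, as in cube root asymptotics [6]. For a smooth density, does $n^{-1/3}R_n(\sigma^*)$ converge in law to the maximum of a two-sided Brownian motion minus a parabola?

## References

[1] D. Ahlberg. Asymptotics of first-passage percolation on one-dimensional graphs. *Advances in Applied Probability* 47, 2015. arXiv:1107.2276.

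[2] P. S. Dey and D. Kim. First-passage percolation on spread-out line graphs: microscopic regime. arXiv:2607.28865, 2026.

[3] S. Foss, T. Konstantopoulos and A. Pyatkin. Probabilistic and analytical properties of the last passage percolation constant in a weighted random directed graph. *Annals of Applied Probability* 33, 2023. arXiv:2006.01727.

[4] G. Garnier and B. Ziliotto. Percolation games. *Mathematics of Operations Research* 48, 2023.

[5] M. González García and G. Vigeral. Percolation Markov decision processes. arXiv:2609.19905, 2026.

[6] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics* 18, 1990.

[7] A. Krishnan, F. Rassoul-Agha and T. Seppäläinen. Geodesic length and shifted weights in first-passage percolation. *Communications of the American Mathematical Society* 3, 2023. arXiv:2101.12324.

[8] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

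[9] J. M. Steele and Y. Zhang. Nondifferentiability of the time constants of first-passage percolation. *Annals of Probability* 31, 1028–1051, 2003.
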